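# Online Ranking with Bandit Feedback: Discrete Choice and Sums of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

At each of $T$ steps a system ranks $n$ objects and an adversary chooses at most $k$ of them. The system pays the sum of the weights $z(i)$ of their positions, and observes only this sum. For $k=1$ the sum reveals the choice, and Ailon asked what can be achieved for larger $k$.

We determine the minimax regret up to constant factors for linear and quadratic weights, once $T$ exceeds a fixed polynomial in $n$. For $z(i)=i^2$ the answer is arithmetic. The full information regret $n^{5/2}\sqrt T$ is multiplied by
$$1,\qquad (\log n)^{1-1/\sqrt2},\qquad \frac{\sqrt n}{(\log n)^{1/4}},\qquad \sqrt n,\qquad \sqrt{n\log n}$$
for $k=1,2,3,4$ and each fixed $k\ge5$, respectively. For $z(i)=i$ the regret is $\Theta(kn^2\sqrt{T\log n})$ for all $2\le k\le n/2$. Thus generic linear bandit algorithms become optimal at two choices for linear weights, and only at five for quadratic weights.

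## 1 Introduction

In Ailon's discrete choice model [1], a system repeatedly presents a ranked list and is charged according to the positions of the items that a user picks. When the picks are revealed, the optimal regret for linear position weights is of order $n^{3/2}\sqrt{Tk}$. The same paper states the bound $O(n^{d+1/2}\sqrt{Tk})$ for polynomial weights of degree $d$.

Ailon observed that a single choice can be recovered from the loss, so these guarantees survive bandit feedback when $k=1$. He asked what can be done for $k>1$, and whether CombBand [6] is then optimal.

The question has a feature that is absent from ordinary linear bandits. Both the action and the feedback are discrete, so the loss is an exactly observed integer, and it can be partly decoded. Under linear weights, a loss of $97$ caused by two choices says little about where they were. Under quadratic weights it says that they were in positions $4$ and $9$. We determine how much such decoding is worth.

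### 1.1 Main Results

Put $\vartheta=1-1/\sqrt2=0.2928\ldots$. For quadratic weights and fixed $k$, we show that the minimax bandit regret at long horizons is $\Theta(P_k(n)\,n^{5/2}\sqrt T)$. The price $P_k(n)$ of bandit feedback depends on which integers the other $k-1$ choices can add to the weight of a given one.

| $k$ | $P_k(n)$ | The other choices contribute |
|---|---|---|
| $1$ | $1$ | zero |
| $2$ | $(\log n)^{\vartheta}$ | a square |
| $3$ | $\sqrt n\,(\log n)^{-1/4}$ | an integer from a set of density $\asymp1/\sqrt{\log n}$ |
| $4$ | $\sqrt n$ | an integer that is not $7$ modulo $8$ |
| $\ge5$ | $\sqrt{n\log n}$ | any integer in a long interval |

The upper bounds are given in Theorem 3.1 and equation (3.1), and the lower bounds in Theorem 3.2. Theorem 3.3 treats linear weights, where the last regime begins at $k=2$.

### 1.2 Main Techniques

For the lower bounds, the adversary pins most items to known positions by choosing them with slightly different frequencies. It then uses these items to add noise with a prescribed arithmetic distribution to the loss. For two choices, a sum with $r$ representations as two squares receives noise mass roughly proportional to $\sqrt r$. The mean value of $\sqrt r$ is the source of the exponent $\vartheta$. When the noise can fill an interval, the adversary can hide information at $\log n$ nested scales in turn.

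For the upper bounds, we use a noisy sorting procedure that cuts the sorted list into blocks and shuffles each block. This reduces learning to decoding the loss on an interval of positions. We construct decoders using congruences and a sieve.

## 2 Definitions and Problem Statement

Let $V$ be a set of $n$ items. A ranking is a bijection $\pi:V\to[n]$. The position weights are $z(i)=i^d$ with $d\in\{1,2\}$. For $J\subseteq[n]$ we write $z(J)=\sum_{j\in J}z(j)$.

An oblivious adversary fixes sets $U_1,\dots,U_T\subseteq V$ of size at most $k$, with indicator vectors $s_t$. At step $t$ the algorithm outputs a random ranking $\pi_t$ and observes only its loss
$$S_t=z(\pi_t(U_t))=\langle z\circ\pi_t,s_t\rangle .$$
Its regret is $\mathbb E\sum_tS_t-\min_\pi\sum_tz(\pi(U_t))$. The minimax regret is denoted $R_d(n,k,T)$.

Throughout, $n$ is sufficiently large. Constants implied by $\lesssim,\gtrsim,\asymp$ may depend on $k$ when $d=2$, and are absolute when $d=1$.

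Let $B\subseteq[n]$ be an interval of $b$ positions. Let $\omega$ be a uniformly random permutation of $B$, extended by the identity to $[n]$. A *decoder* for $B$ is a function $F_B:B\times\mathbb Z\to\mathbb R$ such that
$$\mathbb E\,F_B\big(\omega(i),z(\omega(I))\big)=\mathbf 1[i\in I]-\frac{|I\cap B|}{b}\tag{2.1}$$
for all $i\in B$ and all $I\subseteq[n]$ with $|I|\le k$. Its *cost* is $\sup_S\sum_{i\in B}F_B(i,S)^2$.

## 3 The Algorithm, its Guarantee and Matching Lower Bounds

The algorithm is for $d=2$. For $X\subseteq V$ of size $1,2,3$, put $c_X=1,3,2$ respectively. Since $i^2=1+3\binom{i-1}1+2\binom{i-1}2$,
$$z\circ\pi=\sum_Xc_X\,\mathbf 1_{\mathrm{last}_\pi(X)},$$
where $\mathrm{last}_\pi(X)$ is the item of $X$ ranked last and $\mathbf 1_u$ is a coordinate vector.

> **Algorithm 1: BlockShuffle$(w,\gamma)$**
>
> 1. Sort $V$ by decreasing score $w$.
> 2. With probability $\gamma$, make no cuts. Otherwise, cut between each two consecutive items $u,v$ independently with probability $1-e^{-|w(u)-w(v)|}$.
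> 3. Shuffle the resulting blocks uniformly and independently. Return the ranking and the partition $\mathcal B$ into blocks.

Write $u\sim v$ if distinct items $u,v$ share a block. This happens with probability $a_{uv}=\gamma+(1-\gamma)e^{-|w(u)-w(v)|}$. Let $L_{\mathcal B}$ be the Laplacian of the graph $\sim$. Then $L=\mathbb EL_{\mathcal B}$ is the Laplacian with edge weights $a_{uv}$, and $L^+$ denotes its pseudoinverse.

Let $p_X$ be the distribution on $X$ with $p_X(u)\propto e^{-w(u)}$. Let $q_X$ be the law of the last item of $X$ under BlockShuffle$(w,0)$.

> **Algorithm 2: DecodeRank$(\eta,\gamma)$**
>
> Start with $w=0$. At each step, perform either 1 or 2, and then 3.
>
> 1. With probability $2/3$: output a random $\pi$ with $\mathbb E[z\circ\pi]=\sum_Xc_X(3p_X-q_X)/2$, and set $\hat s=0$.
> 2. With probability $1/3$: draw $(\pi,\mathcal B)$ from BlockShuffle$(w,\gamma)$, output $\pi$ and observe $S$. Put $f(u)=F_B(\pi(u),S)$, where $B$ is the interval occupied by the block of $u$. Set $\hat s=3L^+L_{\mathcal B}f$.
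> 3. Replace $w$ by $w+\eta\hat s$.

We check in Section 6 that the distribution required in line 1 exists.

**Theorem 3.1.** *Let $d=2$ and $k\le4$. With suitable decoders and parameters, DecodeRank has regret $O(P_k(n)\,n^{5/2}\sqrt T)$ for all $T\ge36n$.*

For smaller $T$ the same bound is trivial. In the remaining cases a generic algorithm suffices. For $A$ actions in $\mathbb R^n$ and linear losses in $[-1,1]$, Bubeck, Cesa-Bianchi and Kakade [4, Theorem 4] obtain regret $2\sqrt{3Tn\log A}$. Taking $A=n!$ and rescaling gives
$$R_d(n,k,T)\lesssim kn^{d+1}\sqrt{T\log n}.\tag{3.1}$$

Our main results are the matching lower bounds.

**Theorem 3.2.** *For every fixed $k\ge1$ and all $T\ge n^{25}$, we have $R_2(n,k,T)\gtrsim P_k(n)\,n^{5/2}\sqrt T$.*

**Theorem 3.3.** *For all $2\le k\le n/2$ and $T\ge n^{25}$, we have $R_1(n,k,T)\gtrsim kn^2\sqrt{T\log n}$.*

Both are proved in Section 7. The exponent $25$ has not been optimized.

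## 4 Comparison With Previous Work

The closest idea is due to Shamir [16, Theorem 4]. He showed that on a continuous action set, binary loss vectors can be decoded from the scalar loss, so bandit feedback costs nothing. Rankings do not allow the arbitrarily fine perturbations that this requires. Our results quantify the partial decoding that remains possible.

Ailon, Hatano and Takimoto [2] study bandits on the permutahedron with real feedback vectors. They note that CombBand, run in the $n$-dimensional embedding, has regret $O(n\sqrt{T\log n})$ for losses bounded by $1$. After rescaling, Theorem 3.3 shows that this is optimal in the discrete choice model for all $2\le k\le n/2$. For quadratic weights, Theorem 3.1 improves on (3.1) by an unbounded factor for each $k\le4$.

The arXiv version of [2] also states an $O(n\sqrt T)$ bound for $\ell_1$-bounded feedback, which would rescale to $O(kn^2\sqrt T)$. Our lower bound is incompatible with that statement (see Remark 7.3). The likely cause is that the estimator there inverts the second moment matrix of a distribution on the cube. This is not the distribution of the ranking actually played, so the estimate need not be unbiased.

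Our algorithm builds on the decomposition over small subsets proposed in [1], which geometrically is a Minkowski sum of simplices [15]. Its use of $L^+$ follows the standard estimator of [9, 6].

**Comparison of Lower Bounds.** The lower bound in [1] uses independent uniform choices and does not distinguish bandit feedback from full information. Cohen, Hazan and Koren [8] and Ito et al. [13] prove bandit lower bounds using correlated noise. In the ranking problem of [8] every item-position pair has its own loss, so that construction is unavailable to an adversary who can only choose $k$ items.

We borrow three devices. Testing hidden signs one at a time is Assouad's method. Separating costly informative steps from cheap uninformative ones appears in Bubeck, Cohen and Li [5]. Concatenating phases that share a comparator appears in Ben-David, Pál and Shalev-Shwartz [3].

## 5 Estimates for Sums of Squares

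Let $r(m),r_3(m),r_4(m)$ count the representations of $m$ as a sum of two, three and four integer squares. Let $v_p(m)$ be the exponent of the prime $p$ in $m$. We use the following known facts.

**(F1)** We have $r(m)\le4\prod_{p\equiv1\,(4)}(1+v_p(m))$. Moreover, $r(m)>0$ exactly when $v_p(m)$ is even for all $p\equiv3\pmod4$. Both $r(m)$ and the number of solutions of $2i^2+j^2=m$ are at most $m^{o(1)}$. In either odd class modulo $4$, $\sum_{p\le y}1/p=\frac12\log\log y+O(1)$.

**(F2)** If $g$ is multiplicative and $0\le g\le3$ on prime powers, then $\sum_{m\le x}g(m)\lesssim\frac x{\log x}\exp\sum_{p\le x}g(p)/p$ [11, Theorem 01].

**(F3)** The arguments of the Gaussian primes, ordered by norm, are equidistributed [12].

**(F4)** We have $\sum_{m\le x}r_3(m)^2\lesssim x^2$ [7].

**(F5)** If $8\nmid m$, then $r_4(m)\ge m$ by Jacobi's formula. As $m\to\infty$ through such integers, the representations divided by $\sqrt m$ become equidistributed on the unit sphere in $\mathbb R^4$ [14].

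**(F6)** The fundamental lemma of the sieve [10, Chapter 6] gives an absolute constant $C_0$ with the following property. Let $A_p$, for $p\le y$, be events, and let $0\le\delta_p\le\min(2/p,2/3)$. Suppose that $|\Pr[\bigcap_{p\mid q}A_p]-\prod_{p\mid q}\delta_p|\le e_q$ for all squarefree $q$ composed of these primes. Then the probability that no $A_p$ occurs lies between $W/2-E$ and $3W/2+E$, where $W=\prod_{p\le y}(1-\delta_p)$ and $E=\sum_{q\le y^{C_0}}e_q$.

Given a large integer $b$, put $y=b^{1/(5C_0)}$. Define $\beta_1(m),\beta_2(m),\beta_3(m)$ as the products, over primes $p\le y$ with $p\equiv1\pmod 4$, of the following factors.

| | $v_p(m)=0$ | $v_p(m)=1$ | $v_p(m)=2$ | $v_p(m)\ge3$ |
|---|---|---|---|---|
| $\beta_1$ | $1$ | $2^{-1/2}$ | $3^{-1/2}$ | $0$ |
| $\beta_2$ | $1$ | $2^{-1/2}$ | $1/3$ | $1/3$ |
| $\beta_3$ | $1$ | $1/2$ | $0$ | $0$ |

An integer $1\le m\le b^{15}$ has $O(1)$ prime factors above $y$, counted with multiplicity. For such $m$, (F1) therefore gives
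$$\beta_1(m)\sqrt{r(m)}\lesssim1,\qquad \beta_3(m)\,r(m)\lesssim1.\tag{5.1}$$

**Lemma 5.1.** *Let $i,i'$ be independent and uniform on an interval of $b$ positive integers. Uniformly in the interval and in the integers $j,m$:*

(a) $\mathbb E\beta_1(i^2+j^2)\gtrsim(\log b)^{-\vartheta}$;

(b) $\mathbb E\beta_2(i^2+j^2)\lesssim(\log b)^{-\vartheta}$;

(c) $\mathbb E\beta_3(i^2+j^2)\asymp(\log b)^{-1/2}$;

(d) $\Pr[m+i^2-i'^2\text{ is a sum of two squares}]\lesssim(\log b)^{-1/2}$.

*Proof.* Suppose that $f_p(i,i')\in[0,1]$ has period $p^3$ in each variable and mean $1-\delta_p$ over a period, with $\delta_p$ as in (F6). Given $(i,i')$, let the events $A_p$ occur independently with probabilities $1-f_p(i,i')$. By the Chinese remainder theorem, $e_q=O(q^3/b)$. Hence $E=O(b^{-1/5})$, while $W\gtrsim(\log b)^{-2}$. It follows that
$$\mathbb E\prod_{p\le y}f_p\asymp\exp\Big(-\sum_{p\le y}\delta_p\Big).\tag{5.2}$$

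Let $p\equiv1\pmod4$ and $v=v_p(i^2+j^2)$, with $i$ uniform modulo $p^3$.

- If $p\nmid j$, then $\Pr[v\ge1]=2/p$ and $\Pr[v\ge2]=2/p^2$. Up to $O(p^{-2})$, the values of $\delta_p$ for $\beta_1,\beta_2,\beta_3$ are $2\vartheta/p$, $2\vartheta/p$ and $1/p$.
- If $p\mid j$, then $\Pr[v\ge1]=\Pr[v\ge2]=1/p$ and $\Pr[v\ge3]\le2/p^2$. Up to $O(p^{-2})$, the values are $(1-3^{-1/2})/p$, $2/(3p)$ and $1/p$.

Since $1-3^{-1/2}<2\vartheta<2/3$, parts (a)–(c) follow from (5.2) and (F1).

For (d), take $f_p=\mathbf 1[v_p(m+i^2-i'^2)\ne1]$ for $p\equiv3\pmod4$. The congruence $(i-i')(i+i')\equiv-m\pmod p$ has at most $2p$ solutions, and at least $p-1$ other than $(0,0)$. Each of the latter has $p^2-p$ lifts modulo $p^2$ with $f_p=0$. Thus $(p-1)^2/p^3\le\delta_p\le2/p$. A sum of two squares has $f_p=1$ for all these primes, so (5.2) gives (d). ∎

## 6 Proof of Theorem 3.1

### 6.1 From Decoders to Regret

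Assume that every interval has a decoder of cost at most $\rho$, where $\rho\ge1$. Set $\eta=\sqrt{n/(\rho T)}$ and $\gamma=6\eta\sqrt\rho\le1$. We show that the regret is $O(n^{5/2}\sqrt{\rho T})$.

First we check that line 1 of DecodeRank is feasible. The convex hull of the vectors $z\circ\pi$ equals $\sum_Xc_X\Delta_X$, where $\Delta_X$ is the simplex on $X$. Indeed, the hull is contained in this sum. Conversely, sorting by increasing value of a linear functional maximizes it on every $\Delta_X$ simultaneously.

Under BlockShuffle$(w,0)$, an item $u$ can be last in $X$ only if it lies in the block of the member of $X$ that was sorted last. Hence
$$q_X(u)\le e^{-(w(u)-\min_Xw)}\le3p_X(u).$$
So $(3p_X-q_X)/2\in\Delta_X$, as required.

Put $x=\sum_Xc_Xp_X$. If $\gamma$ were $0$, the mean of the vector played would be exactly $x$. The expected loss at a step is therefore at most $\langle x,s\rangle+\gamma kn^2$.

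**Lemma 6.1.** *Given $w$ and the indicator $s$ of a set $U$ with $|U|\le k$, the vector $\mathbb E\hat s-s$ has equal coordinates. Moreover, $\|\hat s\|_2\le3\sqrt\rho/\gamma$ and $\mathbb E[\hat s^\top L\hat s]\lesssim\rho n$.*

*Proof.* By (2.1), $\mathbb E[f\mid\mathcal B]-s$ is constant on each block. Hence $\mathbb E\hat s=L^+Ls$, which proves the first claim.

On a block of size $b$, the matrix $L_{\mathcal B}$ equals $b\Pi$, where $\Pi$ projects onto vectors of sum zero on that block. Thus $\|L_{\mathcal B}f\|_2\le n\sqrt\rho$. The nonzero eigenvalues of $L$ are at least $\gamma n$, which proves the second claim.

Write $\|Y\|_+^2=Y^\top L^+Y$, so that $\mathbb E[\hat s^\top L\hat s]=3\mathbb E\|L_{\mathcal B}f\|_+^2$. Condition on $\mathcal B$ and on the positions of the items in $U$. This fixes $S$. Let $f'$ be the conditional mean of $f$, and put $f''=f-f'$. The cross term has mean zero, so we bound the two parts separately.

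On each block, $f'$ is constant outside $U$. Subtracting these constants gives $L_{\mathcal B}f'=\sum_{u\in U}\phi_uL_{\mathcal B}\mathbf 1_u$ with $|\phi_u|\le2\sqrt\rho$. For any vector $\xi$,
$$\langle L_{\mathcal B}\mathbf 1_u,\xi\rangle=\sum_{v\sim u}(\xi_u-\xi_v)\le\Big(\sum_{v\sim u}a_{uv}^{-1}\Big)^{1/2}(\xi^\top L\xi)^{1/2}.$$
So $\|L_{\mathcal B}\mathbf 1_u\|_+^2\le\sum_{v\sim u}a_{uv}^{-1}$, which has expectation $n-1$. Hence $\mathbb E\|L_{\mathcal B}f'\|_+^2\le4k^2\rho n$.

The restrictions of $f''$ to different blocks are conditionally independent. On a block with $b'$ unchosen items, $f''$ vanishes if $b'\le1$. Otherwise, by exchangeability, its covariance is $\sigma^2\Pi'$. Here $\Pi'\preceq\Pi$ projects onto zero-sum vectors supported on the unchosen items, and $(b'-1)\sigma^2\le\rho$. Since $b/(b'-1)\le k+2$, the conditional covariance of $L_{\mathcal B}f''$ is at most $(k+2)\rho L_{\mathcal B}$. Therefore
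$$\mathbb E\|L_{\mathcal B}f''\|_+^2\le(k+2)\rho\operatorname{tr}(L^+L)\le(k+2)\rho n.\qquad∎$$

The lemma gives $\eta|\hat s_t(u)-\hat s_t(v)|\le1$. Apply $e^{-\xi}\le1-\xi+\xi^2$, valid for $|\xi|\le1$, to the potential $\log\sum_{u\in X}e^{-w(u)}$. For every $u\in X$ this yields
$$\sum_t\langle p_{X,t}-\mathbf 1_u,\hat s_t\rangle\le\frac{\log3}\eta+\eta\sum_t\operatorname{Var}_{p_{X,t}}(\hat s_t).$$
Since $p_X(u)p_X(v)\le e^{-|w(u)-w(v)|}\le a_{uv}$, the variance is at most $\sum_{\{u,v\}\subseteq X}a_{uv}(\hat s(u)-\hat s(v))^2$.

Take $u=\mathrm{last}_{\pi^*}(X)$ for an optimal ranking $\pi^*$, and sum with weights $c_X$. These weights total at most $n^3$, and those of the sets containing a given pair total at most $2n$. The vectors $x$ and $z\circ\pi^*$ have the same coordinate sum, so the constant bias of $\hat s$ cancels. The regret is thus at most
$$\frac{n^3\log3}\eta+2n\eta\sum_t\mathbb E[\hat s_t^\top L_t\hat s_t]+\gamma kn^2T\lesssim n^{5/2}\sqrt{\rho T}.$$

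With full information one can use $\hat s=s$, for which $s^\top Ls\le kn$. This recovers the bound $O(n^{5/2}\sqrt T)$ stated in [1]. That bound is tight by the case $k=1$ of Theorem 3.2.

### 6.2 Constructing the Decoders

It remains to find decoders of cost $O(P_k(n)^2)$. For $b=1$ take $F=0$. For $k=1$ take $F(i,S)=\mathbf 1[S=i^2]$ minus its mean over $i\in B$. This has cost at most $1$. The next lemma settles $k=4$.

**Lemma 6.2.** *For $k\le4$, every interval of length $b\ge2$ has a decoder of cost $O(b)$.*

*Proof.* For odd $i$ and even $i'$ in $B$, the difference $\Delta=i^2-i'^2$ is odd. Define $g_{ii'}$ modulo $8$ by $g_{ii'}(7+i^2+t\Delta)=t$ for $t=0,\dots,7$. Then
$$g_{ii'}(m+i^2)-g_{ii'}(m+i'^2)=1\qquad\text{whenever }m\not\equiv7\pmod8.\tag{6.1}$$
In particular, (6.1) holds for every sum $m$ of at most three squares.

Let $\alpha\ge1/4$ be the probability that a random ordered pair of distinct positions in $B$ is (odd, even). For such a pair put $\psi(i,i',S)=-\psi(i',i,S)=g_{ii'}(S)/\alpha$. Put $\psi=0$ on pairs of equal parity.

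Fix distinct $j,j'\in B$ and condition on $\omega$ up to exchanging $\omega(j)$ and $\omega(j')$. If both or neither of $j,j'$ lie in $I$, the exchange preserves $S=z(\omega(I))$, so $\psi$ averages to zero. Otherwise (6.1) applies whenever the two positions have opposite parity, which happens with probability $2\alpha$. Hence
$$\mathbb E\,\psi(\omega(j),\omega(j'),S)=\mathbf 1[j\in I]-\mathbf 1[j'\in I].$$
So $F(i,S)=b^{-1}\sum_{i'\in B}\psi(i,i',S)$ is a decoder, and $|F|\le28$. ∎

This also handles bounded $b$ when $k=2$, and $b\le\sqrt n$ when $k=3$. Assume from now on that either $k=2$ and $b$ is large, or $k=3$ and $b>\sqrt n$.

Let $\Sigma=\{z(J):J\subseteq[n],\ |J|\le k-1\}$. Call $i\in B$ a *suspect* for $S$ if $S-i^2\in\Sigma$. Let $h(S)$ be the number of suspects.

**Lemma 6.3.** *Every integer $S$ has at least $\lfloor b/16\rfloor$ non-suspects. Moreover, for every $m\in\Sigma$,*
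$$\frac1b\sum_{i\in B}h(i^2+m)^{-1/2}\gtrsim\rho_0^{-1/2},\qquad\text{where }\rho_0=\begin{cases}(\log b)^{2\vartheta}&k=2,\\ b/\sqrt{\log b}&k=3.\end{cases}$$

*Proof.* No sum of two squares is $3\bmod4$, $6\bmod8$, $12\bmod16$ or $24\bmod32$. We show that some class of $i$ modulo $16$ puts $S-i^2$ in one of these classes.

- If $S\equiv0$ or $3\pmod4$, a suitable parity of $i$ gives $3\bmod4$.
- If $S\equiv2\pmod4$, a suitable even class of $i$ modulo $4$ gives $6\bmod8$.
- If $S\equiv1\pmod4$, use the fact that odd squares take all four values $1,9,17,25$ modulo $32$. This gives one of the last two classes.

This proves the first claim. For $k=3$, Lemma 5.1(d) bounds the average of $h(i^2+m)$ by $O(b/\sqrt{\log b})$. Jensen's inequality then gives the second claim.

For $k=2$, write $m=j^2$ with $j\ge0$, and let $i_0=\min B$. If $i+e\in B$ is a suspect for $i^2+j^2$, then $j^2-e(2i+e)$ is a square. There are three cases.

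*Case 1: $i_0\ge b^5$.* Fix $e$ with $0<|e|<b$. As $i$ varies, the numbers $j^2-e(2i+e)$ are distinct and lie within $2b^2$ of $j^2-2ei_0$. For all but at most one $e$ we have $|j^2-2ei_0|\ge i_0$. For such $e$ the window contains at most one square, since squares above $i_0/2$ are more than $\sqrt{2i_0}>4b^2$ apart. The remaining value of $e$ and the value $e=0$ each contribute at most $b$. Hence $\sum_ih(i^2+j^2)\le4b$, and Jensen's inequality applies.

*Case 2: $i_0<b^5$ and $j\ge b^7$.* For $e\ne0$ we have $0<|e(2i+e)|<4b^6<2j-1$. So $h(i^2+j^2)=1$.

*Case 3: $i_0<b^5$ and $j<b^7$.* Now $i^2+j^2\le b^{15}$. By (5.1), $h^{-1/2}\ge r^{-1/2}\gtrsim\beta_1$ at this integer. Lemma 5.1(a) completes the proof. ∎

We now define the decoder. Fix $m\in\Sigma$. Distinct sets $J$ with $|J|\le k-1\le2$ and $z(J)=m$ are disjoint. Call $i\in B$ *exceptional* for $m$ if it belongs to such a set $J$, and in that case put
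$$\lambda(i,m)=\frac{2b-|J\cap B|-1}{b}\in[0,2].$$
For all other $i\in B$ put $\lambda(i,m)=\kappa_m\,h(i^2+m)^{-1/2}$, choosing $\kappa_m$ so that $\sum_{i\in B}\lambda(i,m)=b-1$.

There is at most one exceptional position when $k=2$, and there are at most $n^{o(1)}$ when $k=3$. In both cases this is $o(b\rho_0^{-1/2})$. Lemma 6.3 therefore gives $0\le\kappa_m\lesssim\sqrt{\rho_0}$.

Set $F(i,S)=\lambda(i,S-i^2)$ on the suspects for $S$. Give all non-suspects a common value, chosen so that $\sum_{i\in B}F(i,S)=0$.

*Verifying (2.1).* Let $i\in I\cap B$. Condition on $J=\omega(I\setminus\{i\})$, and put $a=|J\cap B|=|I\cap B|-1$. Then $\omega(i)$ is uniform on $B\setminus J$ and is always a suspect. The conditional mean of $F(\omega(i),S)$ is
$$\frac{b-1-a(2b-a-1)/b}{b-a}=1-\frac{a+1}b,$$
as required. For $i\in B\setminus I$, equation (2.1) follows by symmetry from the zero sum.

*Bounding the cost.* Fix $S$. The non-exceptional suspects contribute at most $\max_m\kappa_m^2\lesssim\rho_0$. If $i$ is exceptional for $S-i^2$, then $S=2i^2$ when $k=2$, and $S=2i^2+j^2\le3n^2$ for some $j\ge0$ when $k=3$. By (F1), these positions also contribute $O(\rho_0)$. By Cauchy–Schwarz, the non-suspects contribute at most $b/\lfloor b/16\rfloor\le32$ times as much as the suspects.

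The cost is thus $O(\rho_0)=O(P_k(n)^2)$. This proves Theorem 3.1. ∎

## 7 Proof of Theorems 3.2 and 3.3

### 7.1 A General Lower Bound

Fix constants $0<\delta\le1/50$ and $K\ge1$. Let $N$ be the power of two in $(\delta n/2,\delta n]$. A random subset of $\{N+1,\dots,n\}$ is *spread* if it contains each position with probability at most $Kk/n$.

A *companion* is a spread set of size at most $k-1$. A *mask* is a spread set of size at most $k$. Given one of each, let $\nu$ and $\mu$ be the respective laws of their weights. Put
$$\nu_i(S)=\nu(S-z(i)),\qquad\bar\nu=\frac1N\sum_{i\le N}\nu_i,\qquad\|g\|_*^2=\sum_S\frac{g(S)^2}{\bar\nu(S)+\mu(S)},$$
with the convention $0/0=0$.

**Proposition 7.1.** *Let $1\le H\le\log_2N$ be an integer and let $\chi\ge n^{-2}$. Suppose that for every $0\le\ell<H$, every perfect matching $\mathcal M$ of $[N]$ whose edges have length less than $2^{-\ell}N$ satisfies*
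$$\frac1N\sum_{\{i,i'\}\in\mathcal M}\|\nu_i-\nu_{i'}\|_*^2\le\chi_\ell:=4^{-\ell}\chi.$$
*Then $R_d(n,k,T)\gtrsim n^{d+1}\sqrt{HT/\chi}$ for $T\ge n^{25}$, with constants depending only on $\delta$ and $K$.*

*Proof.* Identify $V$ with $[n]$. Call the first $N$ items *free* and the others *pinned*. The adversary plays $H$ phases of $\tau=\lfloor T/H\rfloor\ge n^{24}$ steps each, followed by empty sets.

**The hidden ranking.** Phase $\ell$ starts with an ordered partition of $V$. It consists of $2^\ell$ cells of $b=2^{-\ell}N$ free items each, followed by the singletons $\{N+1\},\dots,\{n\}$.

Pair the free items within their cells as $(u_e,v_e)$, for $e\le N/2$, and draw independent uniform signs $\sigma_e$. Put $\sigma(u_e)=\sigma_e$ and $\sigma(v_e)=-\sigma_e$, and put $\sigma=0$ on pinned items. The next partition splits each free cell into its positive items followed by its negative items. Let $\pi^*$ be a ranking that respects the final partition. It suffices to bound the expected regret against $\pi^*$ from below.

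**The choices in one phase.** Set
$$\theta=\frac\delta{8K},\qquad\Gamma=\frac k{4n^2},\qquad D=2bN^{d-1},\qquad\varepsilon=\frac N{32\sqrt{\theta\tau\chi_\ell}}.$$
Then
$$\varepsilon\le\varepsilon D=\frac{N^{d+1}}{16\sqrt{\theta\tau\chi}}=O(n^{-8}),\qquad\min\Big(\Gamma,\frac{\Gamma\chi_\ell}N\Big)\ge\frac1{4n^7}.\tag{7.1}$$
At each step the adversary independently does one of the following.

1. With probability $\theta$, it picks a free item $u$ with probability $(1+\varepsilon\sigma(u))/N$, and chooses it together with an independent companion.
2. With probability $\theta$, it chooses a mask.
3. Otherwise it chooses a filler set, whose law does not depend on the current signs.

For $u$ in the $c$-th cell put $a(u)=\Gamma(2n-c)\in[k/(4n),k/(2n)]$. We select the filler so that
$$\mathbb E[s_t(u)\mid\sigma]=a(u)+\theta\varepsilon\sigma(u)/N.\tag{7.2}$$
This is possible. At $\varepsilon=0$, cases 1 and 2 contribute at most $k/(4n)$ to each coordinate, so the filler needs marginals in $[0,k/n]$. Any such marginals are obtained by randomly deleting elements from a uniform $k$-set.

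**The regret of one step.** By (7.1), the means (7.2) are nonincreasing along $\pi^*$, and they drop by at least $\Gamma/2$ at each cell boundary. They are constant on the cells of the next partition. Hence the expected one-step regret $g_\sigma(\pi)$ against $\pi^*$ does not depend on later signs.

Let $A_j$ be the set of the first $j$ items of $\pi^*$. Summation by parts writes $g_\sigma(\pi)$ as a sum of the drops in the means, multiplied by the nonnegative integers $z(\pi(A_j))-z([j])$. Thus $g_\sigma\ge0$. Call $\pi$ *obedient* if it respects the current ordered partition. The same formula shows that $g_\sigma(\pi)\ge\Gamma/2$ for every disobedient $\pi$.

For obedient $\pi$, put $\Delta_e(\pi)=z(\pi(v_e))-z(\pi(u_e))$. Then $|\Delta_e|\le D$, and
$$g_\sigma(\pi)=\frac{\theta\varepsilon}N\sum_e\sigma_e\big(\Delta_e(\pi^*)-\Delta_e(\pi)\big).$$
Summing over cells shows that $\sum_e\sigma_e\Delta_e(\pi^*)$ equals $Nb/4$ if $d=1$ and $N(N+1)b/4$ if $d=2$. Both values are at least $ND/8$. Put $\Delta_e(\pi)=0$ for disobedient $\pi$. By (7.1), every ranking then satisfies
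$$g_\sigma(\pi)\ge\frac{\theta\varepsilon D}8-\frac{\theta\varepsilon}N\sum_e\sigma_e\Delta_e(\pi).\tag{7.3}$$

**The information in one step.** For obedient $\pi$, flipping $\sigma_e$ changes the law of the loss by
$$\pm\frac{2\theta\varepsilon}N\big(\nu_{\pi(u_e)}-\nu_{\pi(v_e)}\big).$$
Both laws are at least $\theta(\bar\nu+\mu)/2$ pointwise. Relative entropy is at most the chi-squared divergence, so the relative entropies summed over $e$ are at most $8\theta\varepsilon^2\chi_\ell/N$.

For arbitrary $\pi$, reveal which of the three cases occurred and, in case 1, which free item was picked. Given these, the loss is independent of the signs. Each relative entropy is then at most $16\theta\varepsilon^2/N$, and their sum is at most $8\theta\varepsilon^2$.

**The regret of one phase.** Condition on the earlier phases and on the algorithm's coins. Let $Q$ be the expected number of disobedient steps in this phase.

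If $Q\ge\tau\chi_\ell/N$, the regret in the phase is at least $Q\Gamma/2\ge\tau\theta\varepsilon D/16$, by (7.1).

Otherwise, let $\mathrm{KL}_e$ be the relative entropy between the laws of the phase's observations under $\sigma$ and under $\sigma$ with $\sigma_e$ flipped, averaged over $\sigma$. The chain rule gives
$$\sum_e\mathrm{KL}_e\le8\theta\varepsilon^2\Big(\frac{\tau\chi_\ell}N+Q\Big)\le\frac N{64}.$$
By Pinsker's inequality and Cauchy–Schwarz, at each step
$$\sum_e\mathbb E[\sigma_e\Delta_e(\pi_t)]\le D\sum_e\sqrt{\mathrm{KL}_e/2}\le\frac{ND}{16}.$$
By (7.3), the regret in the phase is again at least $\tau\theta\varepsilon D/16$.

Summing over the phases and using (7.1) gives regret $\gtrsim Hn^{d+1}\sqrt{\tau/\chi}$, as claimed. ∎

We use the proposition in two ways. For $H=1$, the inequality $\|\nu_i-\nu_{i'}\|_*^2\le2\|\nu_i\|_*^2+2\|\nu_{i'}\|_*^2$ shows that the hypothesis holds for any $\chi\ge n^{-2}$ with
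$$\chi\ge2\,\max_m\nu(m)\,\sum_S\frac{\bar\nu(S)}{\bar\nu(S)+\mu(S)}.\tag{7.4}$$
The second way uses all the scales.

**Corollary 7.2.** *If the weight of some companion is uniform on an interval of $\Lambda\ge2N^d$ integers, then $R_d(n,k,T)\gtrsim n\Lambda\sqrt{T\log n}$ for $T\ge n^{25}$.*

*Proof.* Use the given set as the mask. Reweight it to obtain a companion whose weight has a triangular distribution $\nu$ on the lower half of the interval. The reweighting has bounded density, so it increases $K$ by only a constant factor.

Every $\nu_i$ is supported in the interval, where $\mu=1/\Lambda$. Also $|\nu(m+1)-\nu(m)|\lesssim\Lambda^{-2}$ for all $m$. Hence
$$\|\nu_i-\nu_{i'}\|_*^2\lesssim(z(i)-z(i'))^2/\Lambda^2.$$
Apply Proposition 7.1 with $H=\log_2N$ and $\chi=C(n^d/\Lambda)^2$ for a large constant $C$. Here $\chi\ge n^{-2}$ because $\Lambda\le n^{d+1}$. ∎

### 7.2 Quadratic Weights

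For $k\le4$ take $\delta=1/50$. It suffices to satisfy (7.4) with $\chi\asymp n/P_k(n)^2$. The mask is empty unless stated otherwise.

**One choice.** Take the empty companion. Then $\bar\nu$ has $N$ atoms, so $\chi=2N$ works.

**Two choices.** Let the companion be a uniform position in $(n/4,n/2]$. Then $\max\nu\lesssim1/n$ and $\bar\nu(S)\lesssim r(S)/n^2$, and $\bar\nu$ is supported in $[n^2/16,n^2]$.

Define $\beta_2$ with $b=n$. Let the mask equal each pair $\{j,j'\}$ of distinct pinned positions with probability
$$c\,n^{-2}(\log n)^\vartheta\,\beta_2(j^2+j'^2),$$
and let it be empty otherwise. By Lemma 5.1(b), for a small constant $c$ this is a probability distribution, and it is spread.

We must show that the mask covers enough sums. Call a Gaussian integer *skew* if its argument is more than $\pi/32$ away from every multiple of $\pi/4$. If a skew integer has norm in $[n^2/16,n^2]$, then the absolute values of its coordinates are distinct pinned positions, because $\frac14\sin\frac\pi{32}>\frac1{50}$.

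Call a prime $p=\varpi\bar\varpi\equiv1\pmod4$ *good* if $2\arg\varpi$ is more than $\pi/16$ away from every multiple of $\pi/4$. By (F3), half of the primes $p\equiv1\pmod4$ are good.

Suppose that a good $p$ divides $S$, and let $\zeta$ be a non-skew Gaussian integer of norm $S$. One of $\varpi,\bar\varpi$ divides $\zeta$. Replacing that factor by its conjugate produces a skew integer of norm $S$. This map is at most two-to-one, so at least $r(S)/3$ representations are skew. For such $S$ in the support of $\bar\nu$,
$$\mu(S)\gtrsim\frac{r(S)\beta_2(S)(\log n)^\vartheta}{n^2},\qquad\text{so}\qquad\frac{\bar\nu(S)}{\mu(S)}\lesssim\frac{(\log n)^{-\vartheta}}{\beta_2(S)}.$$

Apply (F2) to $g=\mathbf 1[r>0]/\beta_2$. This function is at most $\sqrt2$ on primes $p\equiv1\pmod4$ and vanishes on primes $p\equiv3\pmod4$. Hence
$$\sum_{S\le n^2}g(S)\lesssim n^2(\log n)^{\sqrt2/2-1}=n^2(\log n)^{-\vartheta}.$$
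The integers $S$ with a good prime factor therefore contribute $O(n^2(\log n)^{-2\vartheta})$ to the sum in (7.4).

By (F2) again, at most $n^2(\log n)^{-3/4+o(1)}$ sums of two squares up to $n^2$ have no good prime factor. Each contributes at most $1$, and $3/4>2\vartheta$. Thus $\chi\asymp n(\log n)^{-2\vartheta}$ works.

**Three choices.** Define $\beta_3$ with $b=\lceil n/2\rceil$. Let the companion be a pair $\{j,j'\}$ of distinct positions in $(n/2,n]$, drawn with probability proportional to $\beta_3(j^2+j'^2)$.

By Lemma 5.1(c), the pairs containing any given $j\in(n/2,n]$ have total weight $\asymp n/\sqrt{\log n}$. Omitting $j'=j$ changes this by at most $1$. So the companion is spread, and the normalizing constant is $\asymp n^2/\sqrt{\log n}$. By (5.1), $\max\nu\lesssim\sqrt{\log n}/n^2$. Since $\bar\nu$ has at most $3n^2$ atoms, $\chi\asymp\sqrt{\log n}$ works.

**Four choices.** By (F4), the average of $r_3(z(J))$ over triples $J\subseteq(n/2,n]$ is $O(n)$. For a large constant $C$, at least half of the triples therefore satisfy $r_3(z(J))\le Cn$. Let the companion be uniform on these triples. It is spread, and $\max\nu\lesssim n^{-2}$. Since $\bar\nu$ has at most $4n^2$ atoms, $\chi\asymp1$ works.

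**Five or more choices.** For $m\in[n^2/4,n^2]$ write $m=4^am'$, with $a\ge0$ minimal such that $8\nmid m'$. If a sum of four squares is divisible by $8$, then all four are even. So the representations of $m$ are $2^a$ times those of $m'$.

By (F5) there are constants $m_0,c>0$ such that, whenever $m'\ge m_0$, at least $cm'$ representations of $m$ satisfy
$$x_1>x_2>x_3>x_4>\sqrt m/10.$$
Each of these is a set of four pinned positions. At most $2m_0$ integers $m\in[n^2/4,n^2]$ have $m'<m_0$. Hence some subinterval of length $\Lambda\asymp n^2$ avoids them. Choose $\delta$ small enough that $\Lambda\ge2N^2$.

Draw $m$ uniformly from this subinterval, and then draw one of the above representations uniformly. A quadruple with parameter $a$ has probability $O(4^a/n^4)$. At most $(n/2^a)^3$ such quadruples contain a given position. Each position therefore appears with probability $O(\sum_a2^{-a}/n)=O(1/n)$, so the set is a companion. Corollary 7.2 gives $R_2\gtrsim n^3\sqrt{T\log n}$.

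This proves Theorem 3.2. ∎

### 7.3 Linear Weights

Let $\delta=1/50$ and $M=\lfloor n/10\rfloor$. Draw $j$ uniformly from $(4M,8M]$, and independently draw $q$ uniformly from $\{0,\dots,\lceil k/10\rceil-1\}$. Let $J$ consist of $j$ together with $q$ distinct pairs, drawn uniformly from the pairs $\{2M-e,2M+e\}$ with $1\le e\le M$.

Then $|J|=2q+1\le k-1$. All positions in $J$ are pinned, and each appears with probability $O(k/n)$. The weight $z(J)=j+4Mq$ is uniform on an interval of length $4M\lceil k/10\rceil\asymp kn$. Corollary 7.2 proves Theorem 3.3. ∎

**Remark 7.3.** For $k=2$ we may instead use a uniform pair of pinned positions as the mask, since this also gives $\mu\gtrsim1/n$ on $(4M,8M]$. Cases 1 and 2 of the adversary then both produce sets of size two, and the proof holds even if $|U_t|$ is revealed. The lower bound therefore also holds for the centered positions used in [2].

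## 8 Other Weights, Shorter Horizons and Future Work

For $z(i)=i^d$, decoding involves the distribution of sums of $k-1$ $d$-th powers. This is much less well understood when $d\ge3$.

**Question 8.1.** For $d\ge3$, what is the largest $k$ for which the price of bandit feedback is $n^{o(1)}$? Is it $k=d$, as it is for $d=1$ and $d=2$?

Our adversary needs a long horizon, so that moving the pinned items becomes too expensive for the algorithm.

**Question 8.2.** For two choices and quadratic weights, is the exponent $1-1/\sqrt2$ still correct when $T$ is, say, $n^2$?
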